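# A Sampling Theorem for Low-Rank Tensor Signals on Lattices of Arbitrarily Low Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shannon–Nyquist theorem uses regular samples, holds for every signal in its class, and tolerates noise. We prove a theorem with the same three properties for band-limited signals of low tensor rank, at arbitrarily small sampling density. Consider a finite union of shifted lattices in irrational position relative to the axes. We show that it stably determines all signals of rank $F$ with spectrum in a given compact set if and only if it determines all sums of $F$ sinusoids with frequencies in that set. This yields exact design rules that do not involve the bandwidth. Far below the Nyquist rate, $\lfloor\log_2F\rfloor+2$ lattices are necessary and sufficient, and a periodic pattern needs exactly $2F$ samples per period. For almost every signal a single uniform grid suffices, and reconstruction takes only linear algebra. We also bound the noise amplification and give an iteration that converges from a zero start.

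## I. Introduction

Classical sampling theory ties the sampling rate to the size of the spectrum. Landau [2] showed that stable recovery of all signals with spectrum in a set $S$ requires density at least the volume of $S$. Going lower requires a nonlinear signal model. Compressive sensing [3] and low-rank matrix completion [4] provide such models, mostly at the price of random sampling. Multi-coset sampling [5], [6] is regular, but it needs signals that occupy a small part of their band.

Kanatsoulis, Fu, Sidiropoulos and Akçakaya [1] proposed that, for multidimensional signals, tensor rank should take the place of bandwidth under regular sampling. They established this for finite arrays whose samples contain fully observed sub-tensors with unique decompositions. Their conditions are sufficient ones, and they require generic or Kruskal-type factors. This leaves the following question. *Is there a Shannon theorem for tensors, in which uniform grids far below the Nyquist rate determine every signal of rank $F$, and how many grids does it take?*

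Other work on tensor completion treats finite arrays sampled by fibers [7] or at random [8], [9], again under assumptions on the factors. Low-rank ensembles of continuous signals can be sampled below the Nyquist rate after random modulation [10]. Sampling theorems for unions of lattices [11], [12] concern linear spaces of signals, to which Landau's bound applies.

The closest technique to ours is due to Roth [13] and to Forbes and Shpilka [14]. They recover every low-rank finite matrix by placing a sparse-recovery code on each diagonal, using the fact that the first nonzero diagonal is sparse. Their setting is noiseless. A continuous spectrum has no first diagonal, and overcoming this is the main difficulty here.

**Contributions:** We answer the question for band-limited signals in any dimension $d\ge2$. Our main result is a necessary and sufficient condition for stable recovery of all rank-$F$ signals. It assumes no genericity, incoherence or uniqueness of the decomposition, and the spectrum may fill the entire band. From it we obtain the exact number of lattices, and of cosets of one lattice, that recovery requires. To our knowledge, no such guarantee was known for lattice sampling below the Landau density.

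Our second contribution is constructive. We reconstruct generic signals from one lattice by linear algebra, and all signals from the above designs by a globally convergent iteration.

## II. Preliminaries

Let $d\ge2$ and $e_\xi(x)=\exp(2\pi\mathrm{i}\,\xi\cdot x)$, and put $\hat f(\xi)=\int f\,e_{-\xi}$. For compact $S\subset\mathbb R^d$, let $\mathcal B(S)$ be the space of bounded continuous functions whose Fourier transform is supported in $S$. We write $\mathcal B_W$ when $S=[-W,W]^d$. The Nyquist density is then $(2W)^d$.

A signal has *CP rank* at most $F$ if
$$f(x)=\sum_{r=1}^F a_{r,1}(x_1)\cdots a_{r,d}(x_d).\tag{1}$$
Write $\pi_1x=x_1$ and $\pi_2x=(x_2,\dots,x_d)$. The *mode-1 rank* $\operatorname{rk}f$ is the least $R$ for which $f(x)=\sum_{r\le R}u_r(\pi_1x)v_r(\pi_2x)$. It is at most the CP rank. It does not increase under the Fourier transform, under multiplication by a separable function, or under linear maps acting on one of the two variables.

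A *pattern* $\Sigma$ is a list of shifted full-rank lattices $z_l+\Lambda_l$, $l=1,\dots,L$, with points counted with multiplicity. Its density is $\rho=\sum_l\rho_l$, where $\rho_l$ is the density of $\Lambda_l$. The $\ell^p$ norm of the samples of $f$ is $\|f\|_{\Sigma,p}$. The Plancherel–Pólya inequality states that $\|f\|_{\Sigma,2}\le\beta\|f\|_2$ on $\mathcal B_W\cap L^2$, where $\beta$ depends only on $W$ and the lattices.

Let $\Lambda^*=\{\mu:\mu\cdot\lambda\in\mathbb Z\text{ for all }\lambda\in\Lambda\}$ be the dual lattice. The *alias group* of $\Sigma$ is
$$\Gamma=\Lambda_1^*+\dots+\Lambda_L^*.$$
We call $\Sigma$ *oblique* if no nonzero element of $\Gamma$ has a zero coordinate. Since $\Gamma$ is countable, almost every rotation of any pattern is oblique.

## III. Tensor Sampling Mechanisms

### A. General strategy and insight

A sum of $F$ sinusoids $e_\xi$ has CP rank at most $F$, so a pattern for rank $F$ must at least distinguish such sums. They form a finite-dimensional family inside an infinite-dimensional class. Nevertheless, they are the only obstruction.

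**Theorem 1.** *Let $\Sigma$ be oblique, $S\subset\mathbb R^d$ compact and $F\ge1$. The following are equivalent.*

*(a) Distinct linear combinations of at most $F$ sinusoids with frequencies in $S$ have distinct samples on $\Sigma$.*

*(b) Distinct signals in $\mathcal B(S)$ of CP rank at most $F$ have distinct samples on $\Sigma$.*

*(c) There is $\kappa<\infty$ such that, for all $h\in\mathcal B(S)$ with $\operatorname{rk}h\le2F$ and all $1\le p\le\infty$,*
$$\|h\|_p\le\kappa\,\|h\|_{\Sigma,p}.\tag{2}$$

*If these conditions hold for $S$, they hold for a neighborhood of $S$.*

The proof is in Appendix A. Applied to a difference of two signals, (2) gives recovery with error proportional to the noise. Only one unfolding needs low rank, so Tucker models, tensor trains and low-rank images are covered as well.

The idea is to view $\hat h$ as a matrix of rank at most $2F$ with a continuum of rows and columns. Aliasing mixes only entries in the same coset of $\Gamma$, and obliqueness makes these cosets the diagonals of the matrix. We combine small translates of $\hat h$ so that the result vanishes on the boundary of a large finite set of rows. That set can then be cut out without disturbing the aliasing equations. Repeating this for columns gives a finite matrix, in which some diagonal is nearly $2F$-sparse. The boundary count follows the Følner-type argument used for amenable groups in [15]. The last step is a quantitative form of the observation in [13], [14].

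### B. Multi-lattice sampling

Let $\omega_1,\dots,\omega_{dL}$ list bases of $\Lambda_1^*,\dots,\Lambda_L^*$. We call the lattices *incommensurate* if, for each $i$, the $i$-th coordinates of these $dL$ vectors are linearly independent over $\mathbb Q$. For example, $L$ rotated copies of $T\mathbb Z^d$ are incommensurate for almost all rotations, whatever the spacing $T$.

**Theorem 2.** *(i) If the lattices are incommensurate and $L\ge\lfloor\log_2F\rfloor+2$, then (a)–(c) hold for every compact $S$ and all shifts.*

*(ii) For any pattern with $L\le\lfloor\log_2F\rfloor+1$ and $\rho\le(2W)^d/L^{d-1}$, condition (b) fails in $\mathcal B_W$.*

The proof is in Appendix B. In (i), one pattern of arbitrarily small density serves all bandwidths. The logarithm appears because each new lattice doubles the number of sinusoids needed to build a signal that vanishes on all the samples.

### C. Multi-coset sampling

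Some systems require a periodic pattern, that is, $\Lambda_1=\dots=\Lambda_L=\Lambda$.

**Theorem 3.** *(i) Let $\Lambda$ be oblique and $z_l=lz$, where $\mu\cdot z\notin\mathbb Z$ for all nonzero $\mu\in\Lambda^*$. If $L\ge2F$, then (a)–(c) hold for every compact $S$.*

*(ii) For any pattern of $L<2F$ cosets of one lattice with $\rho<(2W)^d$, condition (b) fails in $\mathcal B_W$.*

The proof is in Appendix B. With $2F-1$ samples per period no saving over the Nyquist rate is possible, while with $2F$ the saving is unlimited. The rank thus plays the role that the number of occupied bands plays in [5], [6].

### D. Uniform sampling

By Theorem 3, one sub-Nyquist lattice cannot determine all signals even of rank one. It does determine almost all signals of any given rank.

Let $G$ be a countable subgroup of $\mathbb R^{d'}$. Call $u_1,\dots,u_F\in L^2([-W,W]^{d'})$ *shift independent over $G$* if the following holds. Whenever $I$ is a nonempty open box and $g_1,\dots,g_m\in G$ are distinct with $I+g_j\subset[-W,W]^{d'}$, the $mF$ functions $u_r(\cdot+g_j)$ are linearly independent in $L^2(I)$.

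**Theorem 4.** *Let $\Sigma=z+\Lambda$ be oblique, of any density. Let $f\in\mathcal B_W\cap L^2$ satisfy $\hat f(s,t)=\sum_{r=1}^Fu_r(s)v_r(t)$, with $(u_r)$ shift independent over $\pi_1\Lambda^*$ and $(v_r)$ shift independent over $\pi_2\Lambda^*$. Then $f$ is the only signal in $\mathcal B_W\cap L^2$ of mode-1 rank at most $F$ with its samples.*

*The hypothesis holds almost surely for (1) if the $\hat a_{r,i}$ are random continuous functions on $[-W,W]$, zero elsewhere, whose values at any finite set of interior points have a joint density.*

The proof, in Appendix C, is constructive. The aliased spectrum splits into finitely many blocks. Intersecting their column spaces removes the aliases from the first factor, and a linear system then gives $\hat f$.

## IV. Robustness and Insights

Obliqueness cannot be dropped from Theorem 1. Take $\Lambda=\mathbb Z^d$ and $L=2F$ in the design of Theorem 3. Condition (a) still holds for every $S$, but the rank-one signal $\prod_l\sin\pi(x_1-z_{l,1})$ vanishes on the pattern. At a fixed bandwidth, however, exact irrationality is not needed.

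**Proposition 1.** *Take lattices as in Theorem 2(i) and fix $W$. There is $\varepsilon>0$ such that (c) holds in $\mathcal B_W$ for every pattern $z_l+M_l\Lambda_l$ whose matrices satisfy $\|M_l-\mathrm{Id}\|\le\varepsilon$.*

In particular, the lattices may be chosen inside a fine Cartesian grid. The samples are then entries of a discrete tensor, taken on $L$ sublattices.

To quantify $\kappa$, call the lattices *Diophantine* if there are $c_0,C_0>0$ such that every coordinate of $\sum_jm_j\omega_j$ has modulus at least $c_0\|m\|^{-C_0}$ for all nonzero $m\in\mathbb Z^{dL}$.

**Theorem 5.** *Let $L\ge\lfloor\log_2F\rfloor+2$ and let the lattices be Diophantine, as rotated copies of $T\mathbb Z^d$ are for almost all rotations. Then the best constant in (2) for $\mathcal B_W$ satisfies*
$$2^{c_1W-1}\le\kappa(W)\le\exp(C_1W^{C_1}),\qquad W\ge1,$$
*where $c_1,C_1>0$ depend only on $\Sigma$ and $F$. Moreover, the samples distinguish all continuous $f\in L^2$ with $\operatorname{rk}f\le F$ and*
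$$\int_{|\xi|_\infty>W}|\hat f|=o(1/\kappa(W))\qquad(W\to\infty).$$

Both proofs are in Appendix D. The lower bound uses only a gap between samples, so exponential growth in $W$ is unavoidable for every fixed discrete sampling set.

The last statement covers signals that are not band-limited. Gaussian spectral decay would not be enough, since the rank-one signals $e^{-|x|^2}$ and $e^{-|x|^2}e^{2\pi\mathrm i|x|^2/T^2}$ agree on every rotation of $T\mathbb Z^d$.

As an example, take $d=3$ and $F=100$. Eight rotated cubic grids, each with 100 times the Nyquist spacing, determine every signal at a sampling ratio of $8\cdot10^{-6}$. No seven lattices work at any ratio of $1/49$ or less. A periodic sub-Nyquist pattern needs 200 cosets. Raising the rank to 1000 costs three more grids.

## V. Application to MRI Acceleration

The $k$-space signal of an object inside a bounded field of view is band-limited, and it has the same rank as the object. By Theorem 2, every object of rank $F$ is determined by $\lfloor\log_2F\rfloor+2$ suitably rotated Cartesian acquisitions, each undersampled by an arbitrary factor. No calibration scan is needed. By Theorem 4, one acquisition suffices for a generic object that fills the field of view.

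These statements use unbounded grids, whereas [1] treats finite scans. The acceleration that is usable in practice is limited by the noise amplification in Theorem 5.

## VI. Algorithmic Framework

Suppose that $\Sigma$ is oblique and (a) holds for $[-W,W]^d$. By Theorem 1, (2) holds in $\mathcal B_{W'}$ for some $W'=W+\eta$ with $\eta>0$. Let $\kappa$ and $\beta$ be the constants for that bandwidth.

Take a real separable Schwartz function $\psi\ne0$ with spectrum inside $(-\eta,\eta)^d$, and put $\psi_n=\psi(\cdot-n)$ for $n\in(2\eta)^{-1}\mathbb Z^d$. By Poisson summation $\sum_n\psi_n^2$ is constant, and we scale it to 1. With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, let $Q_n$ be the orthogonal projection onto the span of
$$\prod_i\operatorname{sinc}\big(2W'(x_i-n_i)-j_i\big),\qquad j\in\mathbb Z^d,\ |j|_\infty\le N.$$
Given data $y$ and an estimate $g$, one iteration has three steps.

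**Step 1: Local fits.** For each $n$, find $w_n$ in the range of $Q_n$, with $\operatorname{rk}w_n\le F$, that minimizes
$$\|w_n-Q_n(\psi_ng)-\psi_n(y-g)\|_{\Sigma,2}.$$

**Step 2: Patching.** Form $\tilde g=g+\sum_n\psi_n\big(w_n-Q_n(\psi_ng)\big)$.

**Step 3: Truncation.** Low-pass $\tilde g$ to $[-W,W]^d$ and keep the $F$ leading terms of its mode-1 singular value decomposition.

**Theorem 6.** *There is $N$, depending only on $\Sigma,W,F$ and $\psi$, with the following property. If $f\in\mathcal B_W\cap L^2$, $\operatorname{rk}f\le F$ and $y=f|_\Sigma+\nu$ with $\nu\in\ell^2$, then the iterates from $g_0=0$ satisfy*
$$\|g_t-f\|_2\le2^{-t}\|f\|_2+8\kappa\|\nu\|_2.$$

The proof is in Appendix E. Step 1 is a nonconvex matrix approximation problem, which we assume is solved exactly. Its size does not depend on the signal or on the target accuracy. If $f$ is only approximately of low rank, the samples of the remainder can be included in $\nu$.

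## VII. Conclusion

On oblique lattice patterns, recovering every signal of rank $F$ is equivalent to recovering $F$ sinusoids. Hence $\lfloor\log_2F\rfloor+2$ lattices, or $2F$ cosets of one lattice, suffice at any density, and these numbers are optimal. Generic signals need only one lattice. For these designs the bandwidth affects only the noise amplification, whose exact order of growth remains open.

## Appendix A: Proof of Theorem 1

The implications (c)⇒(b)⇒(a) are immediate. Assume (a), and put $R=2F$ and $S_\eta=S+[-\eta,\eta]^d$. Fix $V\ge1$ with $S_1\subset[-V,V]^d$, and let
$$D=[-2V,2V]^d\cap\bigcup_l\Lambda_l^*.$$
This set is finite and symmetric, and it contains 0. In this appendix, the support of a function is the set where it is nonzero.

For a bounded function $c$ on $\mathbb R^d$ with bounded support, define
$$A_lc(\xi)=\sum_{\mu\in\Lambda_l^*}c(\xi+\mu)\,e_{\xi+\mu}(z_l),\qquad[c]=\sup_{l,\xi}|A_lc(\xi)|.$$
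The seminorm $[\cdot]$ is invariant under translation of $c$. It does not increase when $c$ is restricted to a coset of $\Gamma$.

If $c$ has finite support, the value of $\sum_\xi c(\xi)e_\xi$ at $z_l+\lambda$ is $\sum_{\xi\bmod\Lambda_l^*}A_lc(\xi)e_\xi(\lambda)$. Distinct characters of $\Lambda_l$ are linearly independent, so
$$\sum_\xi c(\xi)e_\xi\text{ vanishes on }\Sigma\iff[c]=0.\tag{3}$$

**Lemma 1.** *There are $\eta\in(0,1/3]$ and $\sigma\in(0,1]$ such that $[c]\ge\sigma\|c\|_\infty$ for all $c$ supported on at most $R$ points of $S_{3\eta}$.*

*Proof.* Join two points if their difference lies in $D$. Points of $S_1$ in the same coset of some $\Lambda_l^*$ are joined. Hence restricting $c$ to the connected component of its support that contains a largest entry does not increase $[c]$. We may therefore assume that the support is connected.

Up to translation there are finitely many connected sets of at most $R$ points. By compactness, a set with a translate in $S_{3\eta}$ for every $\eta>0$ has a translate in $S$. So for small $\eta$, each of these finitely many sets that has a translate in $S_{3\eta}$ has one in $S$. By (a) and (3), $[\cdot]$ is a norm on the functions supported on such a set. Equivalence of norms in finite dimension gives $\sigma$. ∎

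Lemma 1 shows that (a) holds for $S_{3\eta}$, which gives the last sentence of the theorem once the equivalence is proved.

The group $\Gamma$ is finitely generated and torsion-free. Fix a basis, which identifies it with $\mathbb Z^k$, and let the integer $\alpha\ge1$ bound the integer coordinates of all elements of $D$. The $n$-fold sumsets $E_n=D+\dots+D$ are nested, and $|E_n|\le(3n\alpha)^k$. Put
$$m=\lceil4V/\eta\rceil^d,\qquad n_0=3^{k+1}Rm,\qquad n_*=3n_0(3n_0\alpha)^k.$$
For $\pi\in\{\pi_1,\pi_2\}$, let $H_n=\pi(E_n)$ and
$$P_n=\{a\in H_n:|a|_\infty\le\eta\},\qquad N_n=\#\{a\in H_n:|a|_\infty\le2V\}.$$

**Lemma 2.** *For some $1\le n<n_*$ we have $R(N_{n+1}-N_n)<|P_n|$.*

*Proof.* Cover the cube $|a|_\infty\le2V$ by $m$ cubes of side $\eta$. One of them contains at least $N_n/m$ points of $H_n$. Subtracting one such point from all of them gives $|P_{2n}|\ge N_n/m$.

If the lemma fails, then for $n_0\le n\le n_*/3$,
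$$N_{3n}\ge\sum_{j=2n}^{3n-1}(N_{j+1}-N_j)\ge\frac{n|P_{2n}|}{R}\ge\frac{nN_n}{Rm}\ge3^{k+1}N_n.$$
Let $i$ be the least integer with $3^i>(3n_0\alpha)^k$. Then $3^in_0\le n_*$, and
$$N_{3^in_0}\ge3^{(k+1)i}>(3\cdot3^in_0\alpha)^k\ge|E_{3^in_0}|,$$
a contradiction. ∎

Put $E=E_{n_*}$. By obliqueness there is $\delta>0$ such that every nonzero element of $E-E$, viewed in $\mathbb R^d$, has all coordinates of modulus at least $\delta$. Set
$$\tau=\delta^{-2}\log(4|E|),\qquad\theta=\frac{e^{-5\tau dV^2}}{4|E|}.$$

**Lemma 3.** *Let $c$ be bounded and supported in $S_{j\eta}$, where $j\in\{1,2\}$, with $\operatorname{rk}c\le R$. Let $\pi\in\{\pi_1,\pi_2\}$. There is a bounded $\tilde c$ supported in $S_{(j+1)\eta}$ such that*
$$\operatorname{rk}\tilde c\le R,\qquad[\tilde c]\le[c],\qquad\|\tilde c\|_\infty\ge\theta\|c\|_\infty.$$
*The $\pi$-projection of its support lies in a translate of $\pi(E)$. The other projection of its support lies in that of the support of $c$.*

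*Proof.* Assume $c\ne0$. Write $s=\pi\xi$ and let $t$ be the other variable, so that $c(s,t)=\sum_{r\le R}u_r(s)v_r(t)$. Choose $(s_0,t_0)$ at which $|c(s,t)|e^{\tau|s|^2}$ is at least half of its supremum, and put $M=|c(s_0,t_0)|$. Then, for all $w$,
$$M\ge\tfrac12e^{-\tau dV^2}\|c\|_\infty,\qquad|c(s_0+w,t_0)|\le2Me^{-2\tau s_0\cdot w-\tau|w|^2}.\tag{4}$$

Take $n$ from Lemma 2, and let $Z=\{a\in H_{n+1}\setminus H_n:|a|_\infty\le2V\}$. The system
$$\sum_{b\in P_n}q_b\,u_r(s_0+a-b)=0\qquad(a\in Z,\ r\le R)$$
has fewer equations than unknowns. Choose a solution with $\sum_b|q_b|=1$, and put
$$c_q(s,t)=\sum_{b\in P_n}q_b\,c(s-b,t),\qquad\tilde c(s,t)=\mathbf 1_{s_0+H_n}(s)\,c_q(s,t).$$
The claims about rank and support follow directly. Also, $[c_q]\le[c]$, and $c_q(s,t)=0$ for $s\in s_0+Z$.

To bound $[\tilde c]$, consider the points of a coset $\xi+\Lambda_l^*$ that lie in $[-V,V]^d$. If none has $s\in s_0+H_n$, then $A_l\tilde c(\xi)=0$. Otherwise, since their differences lie in $D$, all of them have $s-s_0\in H_n\cup Z$. Then $\tilde c=c_q$ at all these points, so $A_l\tilde c(\xi)=A_lc_q(\xi)$. Thus $[\tilde c]\le[c]$.

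For the lower bound, choose $a\in P_n$ maximizing $|q_a|e^{2\tau s_0\cdot a}$. For $b\ne a$ in $P_n$ we have $|a-b|\ge\delta$, so (4) gives
$$|q_b\,c(s_0+a-b,t_0)|\le2M|q_a|e^{-\tau\delta^2}=\frac{M|q_a|}{2|E|}.$$
Hence $|\tilde c(s_0+a,t_0)|\ge M|q_a|/2$. Some $|q_b|$ is at least $1/|E|$, so the choice of $a$ gives $|q_a|\ge e^{-4\tau dV^2}/|E|$. Together with (4), this proves the bound. ∎

**Lemma 4.** *Let $\operatorname{rk}c\le R$, and let $c$ be supported in the intersection of $S_{3\eta}$ with $(s_0+\pi_1E)\times(t_0+\pi_2E)$ for some $s_0,t_0$. Then $\|c\|_\infty\le K_0[c]$, where*
$$K_0=\frac2\sigma\Big(\frac{2|E|^2}{\sigma}\Big)^{4kn_*^2\alpha^2}.$$

*Proof.* The matrix $C(\gamma,\gamma')=c(s_0+\pi_1\gamma,t_0+\pi_2\gamma')$, indexed by $E\times E$, has rank at most $R$. Give $\Gamma\cong\mathbb Z^k$ the standard inner product, and define $\tau'$ by $e^{\tau'}=2|E|^2/\sigma$.

Choose an entry maximizing $|C(\gamma,\gamma')|e^{\tau'\|\gamma-\gamma'\|^2}$. Let $M$ be its modulus and $\Delta$ its value of $\gamma-\gamma'$. Then
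$$M\ge e^{-4\tau'kn_*^2\alpha^2}\|c\|_\infty.\tag{5}$$
The matrix $C'(\gamma,\gamma')=C(\gamma,\gamma')e^{2\tau'\langle\Delta,\gamma-\gamma'-\Delta\rangle}$ is obtained by scaling rows and columns, so it has rank at most $R$. Maximality gives
$$|C'(\gamma,\gamma')|\le Me^{-\tau'\|\gamma-\gamma'-\Delta\|^2}.$$

Let $C_\Delta$ keep only the entries with $\gamma-\gamma'=\Delta$, on which $C'=C$. It differs from $C'$ by at most $|E|Me^{-\tau'}$ in operator norm. It has at most one nonzero entry in each row and column, so its nonzero singular values are the moduli of these entries. Therefore all but its $R$ largest entries have modulus at most $|E|Me^{-\tau'}$, and their moduli sum to at most $\sigma M/2$.

Since $\pi_1$ and $\pi_2$ are injective on $\Gamma$, the matrix $C_\Delta$ represents the restriction of $c$ to the coset $(s_0,t_0-\pi_2\Delta)+\Gamma$. Let $c^*$ keep the $R$ largest entries of this restriction. Lemma 1 gives
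$$\sigma M\le[c^*]\le[c]+\sigma M/2.$$
Combining this with (5) finishes the proof. ∎

Apply Lemma 3 with $\pi_1$, then with $\pi_2$, and then apply Lemma 4. For every bounded $c$ supported in $S_\eta$ with $\operatorname{rk}c\le R$, we obtain
$$\|c\|_\infty\le\theta^{-2}K_0\,[c].\tag{6}$$

Now let $h\in\mathcal B(S)$ with $\operatorname{rk}h\le R$. Fix a separable Schwartz function $\phi$ with $\phi(0)=1$ and spectrum in $[-\eta,\eta]^d$. For $x\in\mathbb R^d$, the function $g=h\,\phi(\cdot-x)$ is Schwartz, since the derivatives of $h$ are bounded. Its Fourier transform is supported in $S_\eta$ and has mode-1 rank at most $R$. Poisson summation gives
$$A_l\hat g(\xi)=\rho_l^{-1}\sum_{\lambda\in\Lambda_l}g(z_l+\lambda)\,e_{-\xi}(\lambda).$$
As $|h(x)|=|g(x)|\le(2V)^d\|\hat g\|_\infty$, inequality (6) yields
$$|h(x)|\le K\sum_{y\in\Sigma}|\phi(y-x)|\,|h(y)|,\qquad K=\frac{(2V)^dK_0}{\theta^2\min_l\rho_l}.\tag{7}$$
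The kernel $|\phi(y-x)|$ has uniformly bounded sums over $y\in\Sigma$ and uniformly bounded integrals over $x$. Schur's test gives (2) for all $p$. ∎

## Appendix B: Proof of Theorems 2 and 3

*Theorem 2(i).* Incommensurability makes the pattern oblique and the sum $\Gamma=\bigoplus_l\Lambda_l^*$ direct.

Let $X$ be a nonempty finite set in which, for every $l$, every point shares its $\Lambda_l^*$-coset with another point. We claim that $|X|\ge2^L$. This is clear for $L=0$. For $L\ge1$, take two points of $X$ that differ by a nonzero element of $\Lambda_L^*$. They lie in different cosets of $\Lambda_1^*+\dots+\Lambda_{L-1}^*$. The part of $X$ in each of these two cosets satisfies the hypothesis for $L-1$, and the claim follows by induction.

Let $c$ be supported on at most $R=2F<2^L$ points. We peel the support one point at a time, as in sparse Fourier algorithms [16]. By the claim, it can be ordered as $\xi^1,\xi^2,\dots$ so that, for each $j$ and some $l$, the $\Lambda_l^*$-coset of $\xi^j$ contains no later point. Then $|c(\xi^j)|\le[c]+\sum_{i<j}|c(\xi^i)|$, and so
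$$\|c\|_\infty\le2^{R-1}[c].\tag{8}$$
By (3), condition (a) holds for every $S$, and Theorem 1 applies.

*Theorem 2(ii).* By Minkowski's theorem there is a nonzero $\mu_l\in\Lambda_l^*$ with $|\mu_l|_\infty\le\rho_l^{1/d}$. The nonzero function
$$\prod_l\sin\big(\pi\mu_l\cdot(x-z_l)\big)$$
vanishes on $\Sigma$ and is a combination of at most $2^L\le2F$ sinusoids. Its frequencies satisfy
$$|\xi|_\infty\le\tfrac12\sum_l\rho_l^{1/d}\le\tfrac12(L^{d-1}\rho)^{1/d}\le W.$$
It is therefore the difference of two signals in $\mathcal B_W$ of CP rank at most $F$. ∎

*Theorem 3(i).* Let $c$ have at most $2F$ support points, and suppose $[c]=0$. For each $\xi$,
$$\sum_{\mu\in\Lambda^*}c(\xi+\mu)\,e_\mu(z)^l=0,\qquad l=1,\dots,2F.$$
The numbers $e_\mu(z)$ are distinct and nonzero, so this Vandermonde system forces $c=0$. Thus (a) holds, and Theorem 1 applies.

*Theorem 3(ii).* The mean over $\xi$ of the number of points of $\xi+\Lambda^*$ in $[-W,W]^d$ is $(2W)^dL/\rho>L$. So some coset has at least $L+1$ points there. The $L$ equations $A_lc(\xi)=0$ have a nonzero solution supported on $L+1\le2F$ of them. By (3), condition (a) fails, and hence so does (b). ∎

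## Appendix C: Proof of Theorem 4

Up to a constant factor, the samples are the Fourier coefficients of the periodic function $A_1\hat f$. They therefore determine, almost everywhere,
$$Y(\xi)=\sum_{\mu\in\Lambda^*}e_\mu(z)\,\hat f(\xi+\mu).$$
Cut the $i$-th side of $[-W,W]^d$ at the points $\pm W-\mu_i$, for all $\mu\in\Lambda^*\cap[-2W,2W]^d$. Up to a null set, this divides the cube into finitely many open cells $I\times J$, with $I\subset\mathbb R$ and $J\subset\mathbb R^{d-1}$.

The translate of a cell by $\mu\in\Lambda^*$ is either inside the cube or disjoint from it. Let $P(I,J)$ be the set of $\mu$ for which it is inside. This set contains 0, and on $I\times J$,
$$Y(s,t)=\sum_{\mu\in P(I,J)}\sum_{r=1}^Fe_\mu(z)\,u_r(s+\pi_1\mu)\,v_r(t+\pi_2\mu).\tag{9}$$
Both families of factors in (9) are linearly independent, by obliqueness and shift independence. So the column space $U(I,J)\subset L^2(I)$ of this block has the $F|P(I,J)|$ functions $u_r(\cdot+\pi_1\mu)$ as a basis.

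For $\mu\ne0$ we have $\pi_2\mu\ne0$, so $\pi_2\mu$ moves some cell $J$ out of $[-W,W]^{d-1}$. Hence $\bigcap_JP(I,J)=\{0\}$. For fixed $I$, all the bases above are subsets of one linearly independent family. It follows that
$$\bigcap_JU(I,J)=\operatorname{span}\{u_1|_I,\dots,u_F|_I\}.\tag{10}$$

Suppose that $g\in\mathcal B_W\cap L^2$ has the same samples and that $\hat g(s,t)=\sum_{r\le F}\tilde u_r(s)\tilde v_r(t)$. Formula (9) for $g$ puts $U(I,J)$ inside the span of the $F|P(I,J)|$ functions $\tilde u_r(\cdot+\pi_1\mu)$. By dimension the two spaces are equal, so $\tilde u_r|_I\in U(I,J)$ for every $J$. By (10), there are functions $w_{r,I}$ with
$$(\hat f-\hat g)(s,t)=\sum_ru_r(s)\,w_{r,I}(t)\qquad(s\in I).$$

Fix a cell $I\times J$. Choose an interval $I'\subset I$ such that each $I'+\pi_1\mu$, for $\mu\in P(I,J)$, lies in a single interval $I_\mu$ of the partition. On $I'\times J$,
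$$\sum_{\mu\in P(I,J)}\sum_re_\mu(z)\,u_r(s+\pi_1\mu)\,w_{r,I_\mu}(t+\pi_2\mu)=0.$$
By shift independence, every coefficient vanishes for almost every $t\in J$. The terms with $\mu=0$ give $w_{r,I}=0$ on $J$. Thus $g=f$.

The same argument shows that $\hat f$ is the only function on the cube with alias sum $Y$ and with columns in the spaces (10). These are linear conditions computed from the data.

For the probabilistic statement, it suffices to check the countably many conditions given by rational boxes $I$ and finite sets of shifts $g_1,\dots,g_m$. By obliqueness, distinct shifts differ in every coordinate. So we can choose $y_1,\dots,y_{mF}\in I$ such that the points $y_n+g_j$ differ pairwise in every coordinate.

Take $v_r=\hat a_{r,2}\otimes\dots\otimes\hat a_{r,d}$. The entries of the square matrix $\big(v_r(y_n+g_j)\big)_{n,(r,j)}$ are products of disjoint sets of random values. Its determinant is a nonzero polynomial in these values, and hence is almost surely nonzero. The same holds for $u_r=\hat a_{r,1}$. ∎

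## Appendix D: Proof of Proposition 1 and Theorem 5

By (8), for incommensurate lattices we may take $\eta=1/3$ and $\sigma=2^{1-R}$ in Appendix A. The constant $K$ in (7) is then independent of the shifts.

*Proposition 1.* Let $\tilde\Sigma$ be the perturbed pattern, and let $h\in\mathcal B_{W+1}$ with $\operatorname{rk}h\le R$. Given $x$, shift each $\Lambda_l$ so that $y\mapsto\tilde y=x+M_l(y-x)$ maps it onto $z_l+M_l\Lambda_l$. Bernstein's inequality gives
$$|h(y)|\le|h(\tilde y)|+C\varepsilon|y-x|\,\|h\|_\infty.$$
Inserting this in (7), we get
$$|h(x)|\le C'\|h\|_{\tilde\Sigma,\infty}+C'\varepsilon\|h\|_\infty,$$
with $C'$ independent of $h$, $x$ and $\varepsilon$. If $C'\varepsilon\le1/2$, then $\|h\|_\infty\le2C'\|h\|_{\tilde\Sigma,\infty}$.

For $h\in\mathcal B_W$, apply this bound to $h\,\phi(\cdot-x)$. It gives (7) for $\tilde\Sigma$ with constant $2C'$, and hence (2). ∎

*Theorem 5.* First let $\Lambda_l=TO_l\mathbb Z^d$ with independent uniformly random rotations $O_l$. For nonzero $m_l\in\mathbb Z^d$, the vector $O_lm_l$ is uniform on a sphere of radius at least 1. So for $m\ne0$, a given coordinate of $\sum_lO_lm_l$ has modulus at most $\varepsilon$ with probability $O(\sqrt\varepsilon)$. In particular, it is almost surely nonzero. The Borel–Cantelli lemma with $\varepsilon=\|m\|^{-2dL-2}$ gives the Diophantine property.

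For the upper bound, note that Diophantine lattices are incommensurate. Take $V=W+1$ and the basis $(\omega_j)$ in Appendix A. Then $\alpha=O(W)$ and $n_0=O(W^d)$. Thus $n_*$, $|E|$, $1/\delta$ and $\tau$ are bounded by polynomials in $W$, and so is $\log K$.

For the lower bound, take a cube $x^0+(-b,b)^d$ that contains no sample, and put $n=\lfloor\pi Wb\rfloor$. If $n\ge1$, the signal
$$\prod_i\operatorname{sinc}\big(2W(x_i-x_i^0)/n\big)^n$$
has rank one and lies in $\mathcal B_W$. It equals 1 at $x^0$ and has modulus at most $(n/(2\pi Wb))^n\le2^{-n}$ on $\Sigma$. So $\kappa(W)\ge2^n$, which also holds when $n=0$.

Finally, let $h$ be the difference of two signals as in the last statement that have equal samples. Let $h_W$ be its low-pass part in $\mathcal B_W$. Then $\operatorname{rk}h_W\le2F$, and $\epsilon_W=\|h-h_W\|_\infty=o(1/\kappa(W))$. By (2), $\|h\|_\infty\le(\kappa(W)+1)\epsilon_W$, which tends to 0. ∎

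## Appendix E: Proof of Theorem 6

Let $g\in\mathcal B_W\cap L^2$ be the current estimate. Put $u=f-g$ and $b_n=(\mathrm{Id}-Q_n)(\psi_nu)$. Shannon's expansion in $\mathcal B_{W'}$ and the Plancherel–Pólya inequality give
$$\sum_n\|b_n\|_2^2=(2W')^{-d}\sum_{|j|_\infty>N}\psi\Big(\frac j{2W'}\Big)^2\sum_n\Big|u\Big(n+\frac j{2W'}\Big)\Big|^2\le\epsilon_N^2\|u\|_2^2,$$
where $\epsilon_N\to0$ independently of $u$. Choose $N$ with $(1+2\kappa\beta)\epsilon_N\le1/4$.

The feasible set in Step 1 is closed in a finite-dimensional space, and the objective is coercive on it by (2). So $w_n$ exists. The projection $Q_n$ is separable, so $w_n^*=Q_n(\psi_nf)$ is feasible. Its residual is $-b_n-\psi_n\nu$. Minimality of $w_n$ and (2) give
$$\|w_n-w_n^*\|_2\le2\kappa\big(\beta\|b_n\|_2+\|\psi_n\nu\|_2\big).$$

Since $\sum_n\psi_n^2=1$, Step 2 yields
$$\tilde g-f=\sum_n\psi_n\,(w_n-w_n^*-b_n).$$
The Cauchy–Schwarz inequality gives $\|\sum_n\psi_nk_n\|_2^2\le\sum_n\|k_n\|_2^2$ for any functions $k_n$. Also, $\sum_n\|\psi_n\nu\|_2^2=\|\nu\|_2^2$. Hence
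$$\|\tilde g-f\|_2\le\tfrac14\|u\|_2+2\kappa\|\nu\|_2.$$

Low-pass filtering does not increase this error. Truncation preserves the bandwidth. It at most doubles the error, because $f$ is a competing approximation of mode-1 rank at most $F$. Therefore
$$\|g_{t+1}-f\|_2\le\tfrac12\|g_t-f\|_2+4\kappa\|\nu\|_2,$$
and the theorem follows by induction. ∎
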